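# Two functions per problem: limits of boosting and merging uniform inductive learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner turns a description of a class of recursive functions into a learner for that class. This paper asks how far unreliable uniform learners can be improved by combining them. For ordinary learning in the limit the answer is classical. By theorems of Pitt and Smith, every success probability above $1/(k+1)$ can be raised to $1/k$, and $n$ learners of which $m$ succeed can be replaced by $\lfloor n/m\rfloor$ learners of which one succeeds.

Both theorems break down as soon as a described class may contain two functions. Then no success probability $p\le 1/2$ can be raised at all. Moreover, let $t=n-2m+2\ge 2$. The number of uniform learners needed to replace an $m$-out-of-$n$ team is $\Theta(\log t+t^2/n)$ for classes of any fixed size $c\ge 2$. It is exactly $t$ once classes of size $\log_2 t$ are admitted.

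The negative results are strong separations in the sense of Zilles. They rest on a non-union lemma that reduces arbitrary competing learners to functions on a finite cube, where spectral and topological arguments apply.

## 1 Introduction

Inductive inference, as introduced by Gold [9], deals with machines that read the graph of a recursive function and try to settle on a program for it. No machine achieves this for all recursive functions, so each is a specialist for some class. *Uniform learning* asks how such specialists can be produced. Its ingredients are

- *learning problems*, each of which is a class of recursive functions,
- *descriptions*, that is, finite codes of these problems, and
- a *meta-learner*, which computes from a description a learner for the whole class described.

This approach goes back to Jantke [11]. It was developed for languages in [3,17] and for recursive functions by Zilles [23,24].

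In [24] Zilles studies how the power of meta-learners can be increased. She shows that two meta-learners cannot in general be merged into one, and gives conditions under which they can. Most of these conditions let the merged learner find out, at once or in the limit, which meta-learner to trust. She uses them to prove *strong separations*, a notion from [8]. A fixed description set can be added to any set learnable under two given criteria, so that the union remains learnable under the first but not under the second. Nearly all her witnesses describe problems with only one or two functions.

This leaves open what can be done when nothing reveals whom to trust, and only redundancy is available. Suppose that for each description at least $m$ of $n$ meta-learners succeed, or that a randomized meta-learner succeeds with probability at least $p$.

*Into how few meta-learners can the team be merged, and how far can the success probability be raised?*

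For ordinary learners the answers are among the basic results of the field. Pitt [18] showed that any success probability above $1/(k+1)$ can be raised to $1/k$. Pitt and Smith [19] showed that an $m$-out-of-$n$ team is as powerful as a 1-out-of-$\lfloor n/m\rfloor$ team, and Smith [22] that the latter teams form a proper hierarchy. In these results the successful machines may vary with the target function. A synthesized learner, however, has to succeed on an entire problem. For problems with one function this makes no difference. It turns out that a second function changes both answers.

Firstly, on two-function problems a success probability can be raised in general *if and only if it exceeds* $1/2$. Pitt's discrete scale $1/2,1/3,1/4,\dots$ gives way to a hierarchy in which every real in $(0,1/2]$ is a level of its own.

Secondly, let $n\ge 2m$ and $t=n-2m+2$. The number of meta-learners needed to replace an $m$-out-of-$n$ team is as follows.

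| functions admitted per problem | meta-learners needed |
|---|---|
| one | exactly $\lfloor n/m\rfloor$ |
| any fixed number $c\ge 2$ | $\Theta(\log t+t^2/n)$ |
| $\log_2 t$ or more | exactly $t$ |

For instance, if 49% of $n$ meta-learners succeed, then two meta-learners suffice for one-function problems, whereas at least $n/5000$ are needed for two-function problems. Both results hold for explanatory and for behaviourally correct learning.

Deviations from Pitt's picture are known under other success criteria. Team size matters in finite learning (see [1]) and in language learning [10], and dense probability hierarchies occur under monotonicity constraints [16]. Here the success criteria are the ones Pitt considered, and only the number of functions per problem changes. The closest earlier results on unions are the non-union theorem [6,7] and the theorem of [2] that three classes with learnable pairwise unions have a learnable union. The sources of the combinatorial ideas are named where they are used.

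Sections 2 and 3 provide the definitions. Section 4 contains the methods for merging, and Section 5 shows that they cannot be improved, in the sense summarized in Corollary 13.

## 2 Preliminaries

### 2.1 Notations

For recursion theory see [20]. We write $[n]=\{1,\dots,n\}$, and $\log$ is the logarithm to base 2. Strings of natural numbers are identified with finite functions and with their code numbers. The length of a string $\alpha$ is $|\alpha|$, and $f[s]$ is the string $f(0)\dots f(s)$. *Recursive* functions are total. Programs refer to a fixed acceptable numbering $\tau$.

The oracle $\emptyset''$ answers all $\Sigma_2$ questions, and every relation decidable with this oracle is $\Sigma_3$.

### 2.2 Inductive inference models

An *inductive inference machine* (IIM) is a partial-recursive function from strings to programs.

**Definition 1** *Let $f$ be a recursive function and $M$ an IIM defined on all $f[s]$.*

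*(1) $M$ Bc-learns $f$ iff $\tau_{M(f[s])}=f$ for all but finitely many $s$.*

*(2) $M$ Ex-learns $f$ iff the sequence of all $M(f[s])$ converges to a program for $f$.*

*(3) $M$ Total-learns $f$ iff it Ex-learns $f$ and every $\tau_{M(f[s])}$ is total.*

*$M$ learns a class iff it learns each of its elements.*

The negative results below set *Total*-learners against *Bc*-learners. They therefore also apply to the types *Cons*, *Conf* and *Cex* considered in [24]. Indeed, learners of these types are *Bc*-learners. Conversely, a *Total*-learner becomes a learner of all three types if each hypothesis inconsistent with the input $f[s]$ is replaced by a program for $f[s]0^\infty$.

We say that $M$ *errs at* the string $\alpha y$ if $M(\alpha)$ is defined and $\tau_{M(\alpha)}(|\alpha|)$ is defined and different from $y$. This relation is r.e. If $M$ *Bc*-learns $f$, then it errs at only finitely many initial segments of $f$.

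### 2.3 Combinatorial tools

The following known results are needed. For (1) see [14], for (2) and (3) see [15], and for (4) see [21]. Item (5) combines Hoeffding's inequality with the usual entropy estimate for binomial coefficients.

**Theorem 2** *Let $n\ge 2m\ge 2$ and $t=n-2m+2$.*

*(1) (Lovász) If the $m$-subsets of $[n]$ are coloured with fewer than $t$ colours, then two disjoint ones have the same colour.*

*(2) (Gale) There are unit vectors $v_1,\dots,v_n\in\mathbb R^{t-1}$, not necessarily distinct, such that every unit vector $z$ satisfies $z\cdot v_i>0$ for at least $m$ indices $i$.*

*(3) (Borsuk–Ulam) Every continuous odd map from the unit sphere of $\mathbb R^r$ to $\mathbb R^{r'}$, where $r'<r$, has a zero.*

*(4) (Sauer–Shelah) For every family of more than $\sum_{i<m}\binom ni$ subsets of $[n]$, there is an $m$-set $A$ each of whose subsets has the form $X\cap A$ with $X$ in the family.*

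*(5) If $0\le r\le\ell/2$ and $\Delta=\ell/2-r$, then*
$$\frac{2^{-4\Delta^2/\ell}}{\ell+1}\ \le\ 2^{-\ell}\sum_{i\le r}\binom{\ell}{i}\ \le\ e^{-2\Delta^2/\ell}.$$

## 3 The model of uniform learning

### 3.1 Definitions

We use the description scheme of [24]. Fix a three-place acceptable numbering $\varphi$. A number $d$ describes the *recursive core*
$$R_d=\{\varphi^d_i\mid i\ge 0,\ \varphi^d_i\text{ is total}\}.$$
A *description set* is any set of natural numbers. It is *$c$-bounded* if each core it describes has at most $c$ elements. The value $c=\infty$ imposes no restriction. A *meta-IIM* is a partial-recursive function $M$ of a description and a string, and fixing the description $d$ gives an IIM $M_d$. Let $I\in\{Total,Ex,Bc\}$.

**Definition 3** *A description set $D$ belongs to $[m,n]UniI$ iff there are meta-IIMs $M^1,\dots,M^n$ such that, for each $d\in D$, at least $m$ of the IIMs $M^1_d,\dots,M^n_d$ $I$-learn $R_d$.*

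Thus $[1,1]UniI$ is the type $UniI$ of [24], and $[1,k]UniI$ consists of the unions of $k$ sets in $UniI$.

**Definition 4** *A randomized meta-IIM is a partial-recursive function $G(d,w)$ of a description and a binary string, whose domain is prefix-free for each $d$. Its values are read as programs for IIMs. A set $D$ belongs to $Uni_pI$ iff for some such $G$ and all $d\in D$,*
$$\sum\{2^{-|w|}\mid G(d,w)\text{ is defined and $I$-learns }R_d\}\ \ge\ p .$$

So $G$ tosses coins and then delivers a deterministic learner. Choosing a team member uniformly at random shows that $[m,n]UniI\subseteq Uni_{m/n}I$.

**Definition 5** *The merging number $\kappa^I_c(m,n)$ is the least $k$ such that every $c$-bounded set in $[m,n]UniI$ belongs to $[1,k]UniI$.*

### 3.2 Helpful results

If $D$ and $D^*$ belong to one of the types just defined and $D^*$ is recursive, then $D\cup D^*$ belongs to that type as well. One first tests whether $d\in D^*$, as in [24, Theorem 17]. Hence every separation witnessed by a recursive set is a strong separation.

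Such witnesses will come from the next lemma. It combines the fixed point method of [24] with the normal form for $\Sigma_3$ relations.

**Lemma 6** *Let $\Gamma(e,d)$ be a total function, computable with the oracle $\emptyset''$, whose values are finite sets of programs for recursive functions. Then there is a strictly increasing recursive function $fp$ such that, for all $e$,*
$$R_{fp(e)}=\{\tau_h\mid h\in\Gamma(e,fp(e))\}.$$

*Proof.* Choose a recursive relation $C$ such that
$$h\in\Gamma(e,d)\iff\exists v\,\forall x\,\exists y\ C(e,d,h,v,x,y).$$
By acceptability and padding there is a recursive function $g(z,e)$, strictly increasing in $e$, with $\varphi^{g(z,e)}_i(x)=\tau_z(\langle e,i,x\rangle)$. The recursion theorem provides $z$ such that
$$\tau_z(\langle e,\langle h,v\rangle,x\rangle)=\begin{cases}\tau_h(x),&\text{if }\exists y\ C(e,g(z,e),h,v,x,y),\\ \text{undefined},&\text{otherwise.}\end{cases}$$
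Put $fp(e)=g(z,e)$. Then $\varphi^{fp(e)}_{\langle h,v\rangle}$ is total iff $v$ witnesses $h\in\Gamma(e,fp(e))$, and in that case it equals $\tau_h$. □

The value set of $fp$ is recursive, and $e$ can be recovered from $fp(e)$.

## 4 Results on merging

In this section $I\in\{Ex,Bc\}$. A *weighted team* is an r.e. set of *members*. Each member $i$ has an IIM $M_i$ and a positive rational weight, both computable from $i$, and the total weight is at most 1. We write $wt(P)$ for the weight of a set $P$ of members.

For each description $d$, any $n$ meta-IIMs give a weighted team with weights $1/n$. A randomized meta-IIM $G$ gives the team of all $w$ with $G(d,w)$ defined, with weights $2^{-|w|}$. The constructions below are effective in the team, so they yield meta-IIMs.

Let $f$ be the target function. At each time $s$ finitely many members may enter the team, and entering counts as a *fault*. Further faults are defined as follows.

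- *Case $I=Ex$.* First make $M_i$ total. On input $f[s]$ let it return $M_i(f[r])$ for the largest $r\le s$ such that $M_i(f[0]),\dots,M_i(f[r])$ are all computed within $s$ steps, and 0 if there is no such $r$. Member $i$ has a fault at time $s$ if $M_i(f[s])\ne M_i(f[s-1])$, or if the program $M_i(f[s])$ halts within $s$ steps on some $x\le s$ with a value other than $f(x)$.
- *Case $I=Bc$.* Count the initial segments of $f[s]$ at which $M_i$ is seen to err within $s$ steps. Member $i$ has a fault whenever this count increases.

Let $St(f)$ be the set of *steady* members, those with finitely many faults. Every member that learns $f$ is steady.

The *queue* at time $s$ lists the members present by the time of their latest fault, earliest first, with ties broken by index. (In the theory of infinite games this is called a latest appearance record.) For each $s_0$, the steady members with no fault after $s_0$ eventually form a fixed initial part of the queue. In a finite team, the steady members therefore end up at the front in a fixed order.

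**Lemma 7** *From a rule which computes a finite set $P_s$ of members from the queue at time $s$, one can effectively obtain an IIM with the following property. It $I$-learns $f$ whenever the sets $P_s$ converge to a subset of $St(f)$ containing a member that $I$-learns $f$.*

*Proof.* For *Ex*, output a program that runs the hypotheses $M_i(f[s])$, $i\in P_s$, in parallel and returns the first value found. Let this program depend only on the set of these hypotheses. Steady members converge to programs for subfunctions of $f$, and one of the selected members converges to a program for $f$. So the output converges to a program for $f$.

For *Bc*, output a program that copies $f[s]$ and then extends it value by value. Having produced $\alpha$, it runs the computations $\tau_{M_i(\alpha)}(|\alpha|)$, $i\in P_s$, in parallel and appends the first value found. For large $s$, no selected member errs at an initial segment of $f$ beyond $f[s]$, and one of them always supplies the next value. By induction the program computes $f$. □

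For rational $\theta>0$, let $K_\theta$ be the IIM obtained by selecting the shortest initial part of the queue whose weight exceeds $\theta$. If there is no such part, the empty set is selected.

**Lemma 8** *Let $A$ be a set of members that $I$-learn $f$. If $\theta<wt(St(f))\le\theta+wt(A)$, then $K_\theta$ $I$-learns $f$. In particular, if the team has weight at most $W$ and $wt(A)>W/2$, then $K_{W/2}$ $I$-learns $f$.*

*Proof.* By the first inequality, the selected sets converge to some $P\subseteq St(f)$ with $wt(P)>\theta$. By the second, $wt(St(f)\setminus P)<wt(A)$. Since $A\subseteq St(f)$, the set $P$ meets $A$, and Lemma 7 applies. □

Assertion (1) of the next theorem and the first half of (2) are the simulations of [18,19], carried out uniformly in $d$.

**Theorem 9**

*(1) If $p>1/(k+1)$, then every 1-bounded set in $Uni_pI$ belongs to $[1,k]UniI$, and hence to $Uni_{1/k}I$. In particular $\kappa^I_1(m,n)\le\lfloor n/m\rfloor$.*

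*(2) $Uni_pI=UniI$ for $1/2<p\le 1$, and $Uni_{1/2}I=[1,2]UniI$.*

*(3) If $n\ge 2m$, then $\kappa^I_\infty(m,n)\le n-2m+2$.*

*Proof.* *ad (1).* Use the learners $K_{l/(k+1)}$ for $l\in[k]$. If $R_d=\{f\}$, then Lemma 8 applies to the largest $l$ with $l/(k+1)<wt(St(f))$. For the last claim note that $m/n>1/(\lfloor n/m\rfloor+1)$.

*ad (2).* For $p>1/2$ use $K_{1/2}$. For $p=1/2$ let the first meta-IIM follow the first member to enter, whose weight is $\delta$, say. Let the second run $K_{(1-\delta)/2}$ on the remaining team. If the first fails on $R_d$, then the remaining members that learn $R_d$ have weight at least $1/2>(1-\delta)/2$. So the second succeeds.

*ad (3).* Keep the first $n-2m+1$ members. Replace the other $2m-1$ by the learner $K_{W/2}$ for their team, where $W=(2m-1)/n$. If none of the former learns $R_d$, then $m$ of the latter do, and so does $K_{W/2}$. □

For small cores one can do much better than (3).

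**Theorem 10** *There is an absolute constant $\gamma$ such that, for $n\ge 2m\ge2$, $t=n-2m+2$ and all finite $c$,*
$$\kappa^I_c(m,n)\le\gamma\,c\,2^c\,(\log t+t^2/n).$$

*Proof.* If $t<20$ or $n<20t$, then $t\le 20(\log t+t^2/n)$ and Theorem 9(3) suffices. So let $t\ge 20$ and $n\ge 20t$. Then $m>t$.

Each new learner will select either a short or a long initial part of the queue, depending on a label of its first $m$ members.

*Step 1: the labels.* We construct a map $\lambda$ from the $m$-subsets of $[n]$ to a set $[\Lambda]$, where $\log\Lambda=O(\log t+t^2/n)$, such that
$$\lambda(B)=\lambda(B')\ \Longrightarrow\ |B\cap B'|>t.\tag{$*$}$$
Colourings of this kind are studied in [4].

Let $\ell=\min(n,t^2)\ge 20t$ and $r=\lfloor\ell/2\rfloor-2t$. By Theorem 2(5), a Hamming ball of radius $r$ occupies a fraction $\beta\ge 2^{-36t^2/\ell}/(\ell+1)$ of $\{0,1\}^\ell$. Take $\Lambda=\lceil\ell/\beta\rceil$ such balls at random. A given point is missed with probability at most $e^{-\ell}$, so some choice of balls covers the cube. As $\ell\le t^2$ and $t^2/\ell\le 1+t^2/n$, the number $\Lambda$ has the stated size.

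Let $\lambda(B)$ be the first ball containing the characteristic vector of $B\cap[\ell]$. If $\lambda(B)=\lambda(B')$, then $|B\triangle B'|\le 2r+n-\ell\le n-4t$. Hence $2|B\cap B'|\ge 2m-n+4t=3t+2$, which gives $(*)$.

*Step 2: sets of labels.* Let $k$ be the least integer above $c\,2^c\ln(2\Lambda+1)$. There are sets $Z_1,\dots,Z_k\subseteq[\Lambda]$ such that, for all disjoint $Y,Y'\subseteq[\Lambda]$ with $|Y|+|Y'|\le c$, some $Z_j$ contains $Y$ and avoids $Y'$ (cf. [13]). Indeed, there are at most $(2\Lambda+1)^c$ such pairs. For independent uniformly random sets $Z_j$, each pair is left without a suitable set with probability at most $(1-2^{-c})^k<(2\Lambda+1)^{-c}$.

*Step 3: the learners.* Let all $n$ members enter at time 0. Learner $j$ is given by Lemma 7 and the following rule. Let $B$ consist of the first $m$ members of the queue. If $\lambda(B)\in Z_j$, select $B$. Otherwise select the first $n-m+1$ members.

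Suppose $|R_d|\le c$, and let $A$ be a set of $m$ members that learn $R_d$. For $f\in R_d$ we have $A\subseteq St(f)$, so the sets $B$ converge to some $B(f)\subseteq St(f)$. Call $f$ *short* if $|St(f)|\le n-m$, and *late* if $B(f)\cap A=\emptyset$.

- If $f$ is not late, then selecting $m$ members succeeds on $f$.
- If $f$ is not short, then selecting $n-m+1$ members succeeds on $f$, since these are eventually fixed and steady, and they must meet $A$.

If $f$ is short, then $|B(f)\setminus A|\le n-2m<t<m$. So $f$ is not late. Moreover $|B(f)\cap B(f')|<t$ for every late $f'$, and hence $\lambda(B(f))\ne\lambda(B(f'))$ by $(*)$.

By Step 2, some $Z_j$ contains the labels of all short functions in $R_d$ and of no late one. Learner $j$ then learns $R_d$. □

## 5 Strong separation results

The two theorems of this section show that

(1) for cores of two functions, no probability up to $1/2$ can be raised;

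(2) the merging methods of Section 4 are optimal, in the case of Theorem 10 up to a factor depending on $c$;

(3) fixed recursive description sets witness both facts, even when the given learners are *Total*-learners and their competitors need only be *Bc*-learners.

**Theorem 11** *Let $p\in(0,1/2]$ be rational. There is a description set $D^*$ such that*

*(1) $D^*$ is recursive and 2-bounded,*

*(2) $D^*\in Uni_pTotal$,*

*(3) $D^*\notin Uni_qBc$ for every $q>p$,*

*(4) if $p<1/2$, then $D^*$ is not a finite union of sets in $UniBc$.*

**Theorem 12** *Let $n\ge 2m\ge 2$, $t=n-2m+2$, and let $c,k\ge 1$ be integers. Assume one of the following conditions:*

*(a) $k<\lfloor n/m\rfloor$;*

*(b) $c\ge 2$ and $k<\log t$;*

*(c) $c\ge 2$ and $k<t^2/(2n)$;*

*(d) $k<\min(t,2^c)$.*

*Then there is a recursive $c$-bounded set $D^*\in[m,n]UniTotal\setminus[1,k]UniBc$.*

Together with Section 4 these give the results announced in the introduction.

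**Corollary 13** *Let $I\in\{Ex,Bc\}$, $0<p<q\le 1$, $n\ge 2m\ge2$ and $t=n-2m+2$.*

*(1) Every 2-bounded set in $Uni_pI$ belongs to $Uni_qI$ iff $p>1/2$. If $p\le 1/2$, there is a fixed 2-bounded set $D^*$ such that $D\cup D^*\in Uni_pI\setminus Uni_qI$ for all $D\in Uni_pI$.*

*(2) $\kappa^I_1(m,n)=\lfloor n/m\rfloor$.*

*(3) For each fixed finite $c\ge 2$, $\kappa^I_c(m,n)=\Theta(\log t+t^2/n)$.*

*(4) $\kappa^I_c(m,n)=t$ whenever $c\ge\log t$. Conversely, if $t^2\le n$ and $t\to\infty$, then $\kappa^I_c(m,n)=t$ requires $c\ge\log t-O(\log\log t)$.*

*Proof.* For (1) use Theorem 9(2), and apply Theorem 11 to a rational in $[p,q)$ that is at most $1/2$. Assertion (2) follows from Theorems 9(1) and 12(a). Assertion (3) follows from Theorems 10 and 12(b),(c). Assertion (4) follows from Theorems 9(3) and 12(d), and its converse part from Theorem 10. □

Theorems 11 and 12 share one recursion-theoretic step. It sharpens the diagonalizations in [6,7,22], which defeat teams of a limited size. Here the competing team may be arbitrarily large, and each of its members is confined to one of $L$ alternatives.

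**Lemma 14** *There are a computable sequence of IIMs $M_1,M_2,\dots$ and a procedure with oracle $\emptyset''$ as follows. Given $n$, $L$ and IIMs $N_1,\dots,N_k$, the procedure returns programs for recursive functions $f_{x,a}$, where $x\in[L]^n$ and $a\in[L]$, together with tables of maps $u_1,\dots,u_k:[L]^n\to[L]$, such that*

*(1) $M_i$ Total-learns $f_{x,a}$ if $x_i=a$,*

*(2) $N_j$ Bc-learns $f_{x,a}$ only if $u_j(x)=a$.*

*Proof.* For $a\ge 1$, a value $mark(a,e)=2+\langle a,e\rangle$ at a position other than 0 is called a *marker of level $a$* with *index* $e$. An *$a$-extension* of a string is a proper extension that adds no marker of level at most $a$.

Each $x$ is treated separately. Let $\sigma_0$ be the string whose only entry is the code of $x$. For $a=1,\dots,L$ in turn we obtain from $\sigma_{a-1}$ a function $f_{x,a}$, a set $U_a\subseteq[k]$, a program $e_a$ and a string $\sigma_a$.

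*Stage $a$.* Call a set $Q\subseteq[k]$ *silent* if there are a program $e$ and a string $\sigma$ such that

- $\sigma$ equals $\sigma_{a-1}\,mark(a,e)$ or is an $a$-extension of this string,
- $\tau_e$ is exactly the finite function $\sigma$, and
- no $N_j$ with $j\in Q$ errs at any $a$-extension of $\sigma$.

Subsets of silent sets are silent. Silence is a $\Sigma_2$ property, so the oracle provides the finite list of all silent sets.

From this list the recursion theorem yields a program $e$ for the following process. It starts with $\alpha=\sigma_{a-1}\,mark(a,e)$, and $\tau_e$ is the union of all values taken by $\alpha$. The process repeats this *round* forever:

> Set $Q=[k]$. While $Q$ is not in the list, search for some $j\in Q$ and some $a$-extension $\alpha'$ of $\alpha$ at which $N_j$ errs; replace $\alpha$ by $\alpha'$ and remove $j$ from $Q$. Once $Q$ is in the list, append 0 to $\alpha$.

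If a search did not terminate, then $e$ and the current $\alpha$ would witness that the current $Q$ is silent. But this $Q$ is not in the list. So every round ends, and $f_{x,a}=\tau_e$ is total.

With the oracle, compute
$$U_a=\{j\mid N_j\text{ errs at only finitely many initial segments of }f_{x,a}\}.$$
In a sufficiently late round no element of $U_a$ is removed from $Q$. So $U_a$ is contained in a silent set and is itself silent. With the oracle, find a witness $(e_a,\sigma_a)$ for this. *End stage $a$.*

For $a<b$, the function $f_{x,b}$ extends $\sigma_a$ and has no marker of level at most $a$ after $\sigma_{a-1}\,mark(a,e_a)$.

*ad (2).* Let $u_j(x)$ be the least $a$ with $j\in U_a$, and 1 if there is none. Suppose $N_j$ *Bc*-learns $f_{x,b}$. Then $j\in U_b$.

Assume that also $j\in U_a$ for some $a<b$. For every $\alpha$ with $\sigma_a\subseteq\alpha\subset f_{x,b}$, both $\alpha0$ and $\alpha1$ are $a$-extensions of $\sigma_a$, so $N_j$ errs at neither. Hence $\tau_{N_j(\alpha)}(|\alpha|)$ is undefined for all these $\alpha$, contradicting *Bc*-learning. Thus $u_j(x)=b$. *qed (2).*

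*ad (1).* On input $f[s]$, the machine $M_i$ decodes $x$ from $f(0)$ and puts $b=x_i$. If this is not possible, or if $f[s]$ has no marker of level $b$, it outputs a fixed program for $0^\infty$.

Otherwise let $\alpha$ be the initial segment ending with the last marker of level $b$, and let $e$ be the index of that marker. For each level below $b$ occurring in $\alpha$, take the index of the last marker of that level in $\alpha$. Let $E$ be the set of these indices. Then $M_i$ outputs the following program, which depends only on $\alpha$:

> On input $y$, run $\tau_e(y)$ in parallel with all $\tau_{e'}(|\alpha|-1)$, $e'\in E$. Return $\tau_e(y)$ if this computation halts first, and 0 if another one does.

Let $f=f_{x,b}$. For its last marker of level $b$ we have $\tau_e=f$, $|\alpha|-1=|\sigma_{b-1}|$ and $E=\{e_1,\dots,e_{b-1}\}$. None of the functions $\tau_{e_a}=\sigma_a$, $a<b$, is defined at $|\sigma_{b-1}|$. So the final hypothesis computes $f$.

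For an earlier marker of level $b$ we have $\sigma_{a-1}\subsetneq\alpha\subseteq\sigma_a$ for some $a<b$. Then $e_a\in E$ and $\tau_{e_a}(|\alpha|-1)$ is defined. So the hypothesis is total. *qed (1).* □

Call a pair $(x,a)$ a *test*. An index $i\in[n]$ *fits* the test if $x_i=a$, and a competitor $j$ *passes* it if $u_j(x)=a$. It remains to find a few tests that many indices fit simultaneously, but that few competitors pass simultaneously.

*Proof of Theorem 12.* We show that, for a suitable $L$ and arbitrary maps $u_1,\dots,u_k:[L]^n\to[L]$, there is a *critical set*. This is a set of at most $c$ tests such that at least $m$ indices fit all of them and no competitor passes all of them.

This suffices. Let $e$ range over codes of $k$-tuples $N^1,\dots,N^k$ of meta-IIMs. To compute $\Gamma(e,d)$, apply Lemma 14 to $N^1_d,\dots,N^k_d$, find a critical set by finite search, and return the programs of its functions $f_{x,a}$. Let $D^*$ be the value set of the function $fp$ from Lemma 6. It is recursive and $c$-bounded. The machines $M_1,\dots,M_n$, ignoring the description, show that $D^*\in[m,n]UniTotal$. No member of the $e$-th tuple succeeds on $fp(e)$, so $D^*\notin[1,k]UniBc$.

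*ad (a).* Let $L=\lfloor n/m\rfloor$, and let $x$ take each value at least $m$ times. Some $a$ differs from all $u_j(x)$, and then $\{(x,a)\}$ is critical.

In the other cases let $L=2$. Identify $x$ with the set $X=\{i\mid x_i=1\}$, and write $X^+$ and $X^-$ for the tests $(x,1)$ and $(x,2)$. Let $U(X)=\{j\mid u_j(x)=1\}$. The indices in $X$ fit $X^+$ and the others fit $X^-$. The competitors in $U(X)$ pass $X^+$ and the others pass $X^-$.

*ad (b).* The map $U$ takes at most $2^k<t$ values. By Theorem 2(1) there are disjoint $m$-sets $X,Y$ with $U(X)=U(Y)$. Then $\{X^+,Y^-\}$ is critical.

*ad (c).* The map $U$ is constant on a family of at least $2^{n-k}$ sets. By Theorem 2(5) with $r=m-1$,
$$2^{n-k}>2^ne^{-t^2/(2n)}\ge\sum_{i<m}\binom ni .$$
By Theorem 2(4) there are an $m$-set $A$ and sets $X,Y$ in this family with $A\subseteq X$ and $A\cap Y=\emptyset$. Again $\{X^+,Y^-\}$ is critical.

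*ad (d).* As in Bárány's proof of Kneser's conjecture [5], take the vectors $v_i$ of Theorem 2(2). The $m$-th largest of the numbers $z\cdot v_i$ is a positive continuous function on the unit sphere, so it is bounded below by some $\varepsilon>0$. Put
$$X(z,s)=\{i\mid z\cdot v_i>s\},\qquad P_j(z)=\Pr_s\,[\,j\in U(X(z,s))\,],$$
where $s$ is uniform in $(0,\varepsilon)$. The sets $X(z,s)$ and $X(z',s)$ agree unless $s$ lies in one of $n$ intervals of length at most $\|z-z'\|$. So $P_j$ is continuous, and $F_j(z)=P_j(z)-P_j(-z)$ is continuous and odd.

Since $k-1<t-1$, Theorem 2(3) applies to the map $(F_1-F_k,\dots,F_{k-1}-F_k)$. It gives a point $z$ with $F_1(z)=\dots=F_k(z)$. Replacing $z$ by $-z$ if necessary, we may assume that this common value is at most 0.

Draw a random test by choosing $s$ and then taking $X(z,s)^+$ or $X(-z,s)^-$ with equal probability. There are at least $m$ indices with $z\cdot v_i\ge\varepsilon$, and they fit every test that can be drawn. Competitor $j$ passes with probability
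$$\tfrac12P_j(z)+\tfrac12\bigl(1-P_j(-z)\bigr)=\tfrac12\bigl(1+F_j(z)\bigr)\le\tfrac12 .$$
Now draw $c$ tests independently. The probability that some competitor passes all of them is at most $k2^{-c}<1$. So a critical set exists. □

For Theorem 11 we need a random pair of tests on which no map $u$ does better than a coordinate $x\mapsto x_i$. The pair used here is a variant of the noise tests from the theory of inapproximability, cf. [12].

**Lemma 15** *Let $L\ge 2$, $0\le\rho\le 1$ and $p'=(1+(L-1)\rho)/L^2$. Identify $[L]$ with $\mathbb Z_L$. Choose $x\in\mathbb Z_L^n$ and an ordered pair $a\ne b$ uniformly and independently. Independently for each $i$, let $y_i=x_i+b-a$ with probability $\rho$, and let $y_i$ be uniform otherwise. Then*

*(1) the number of indices fitting both $(x,a)$ and $(y,b)$ is binomially distributed with parameters $n$ and $p'$,*

*(2) every map $u:\mathbb Z_L^n\to\mathbb Z_L$ satisfies $\Pr[u(x)=a\text{ and }u(y)=b]\le p'$.*

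*Proof.* *ad (1).* Given $a$ and $b$, the indices fit both tests independently, each with probability $\frac1L\bigl(\rho+\frac{1-\rho}L\bigr)=p'$.

*ad (2).* Let $h_a$ be the indicator function of $u^{-1}(a)$, with mean $\mu_a$ and variance $V_a=\mu_a(1-\mu_a)$. Put
$$V=\sum_aV_a=\sum_{a\ne b}\mu_a\mu_b=1-\sum_a\mu_a^2\ \le\ 1-\frac1L .$$

Fix $a$ and $b$. The operator sending $h$ to the function $x\mapsto\mathbb E[h(y)\mid x]$ preserves constants. It multiplies a character of $\mathbb Z_L^n$ that depends on $r$ coordinates by a number of modulus $\rho^r$. The characters form an orthonormal basis, so the operator has norm at most $\rho$ on functions of mean 0. By the Cauchy–Schwarz inequality,
$$\mathbb E[h_a(x)h_b(y)]\le\mu_a\mu_b+\rho\sqrt{V_aV_b}\le\mu_a\mu_b+\frac\rho2(V_a+V_b).$$
Averaging over the $L(L-1)$ ordered pairs bounds the probability in (2) by
$$\frac{V+\rho(L-1)V}{L(L-1)}\le\frac{1+(L-1)\rho}{L^2}=p'.\qquad\square$$

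*Proof of Theorem 11.* Let $e$ range over codes of pairs $(G,q)$, where $G$ is a randomized meta-IIM and $q\in(p,1]$ is rational. Such pairs can be enumerated effectively, since one may discard every computation that would violate prefix-freeness.

*Definition of $\Gamma(e,d)$ for $p<1/2$.* From $q$ compute

- a rational $p'$ with $p<p'<\min(q,1/2)$,
- a rational $\varepsilon\in(0,1)$ with $p'/(1-\varepsilon)+\varepsilon<q$,
- a number $n$ with $1/(4n(p'-p)^2)\le\varepsilon$.

Let $L=\lfloor 1/p'\rfloor\ge 2$. Then $1/L^2\le 1/(L+1)<p'\le 1/L$. So $\rho=(L^2p'-1)/(L-1)$ lies in $[0,1]$, and $p'$ has the form required in Lemma 15.

With the oracle, find a finite set $W$ of strings $w$ with $G(d,w)$ defined, such that all other such strings have total weight at most $\varepsilon$. Apply Lemma 14 to the IIMs $G(d,w)$, $w\in W$.

Draw two tests as in Lemma 15. By Chebyshev's inequality, with probability at least $1-\varepsilon$ there are at least $pn$ indices fitting both. The total weight of the competitors $w\in W$ passing both has expectation at most $p'$. Conditioned on the former event, this expectation is at most $p'/(1-\varepsilon)$.

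Hence there are tests $(x,a)$ and $(y,b)$ such that at least $pn$ indices fit both, while the competitors passing both have weight at most $p'/(1-\varepsilon)$. Find such tests by finite search, and let $\Gamma(e,d)$ consist of the programs for $f_{x,a}$ and $f_{y,b}$. On input $d$, the machine $G$ delivers a *Bc*-learner for these two functions with probability at most $p'/(1-\varepsilon)+\varepsilon<q$.

*Definition of $\Gamma(e,d)$ for $p=1/2$.* Take $n=L=2$, $x=(1,2)$ and $\varepsilon=(q-1/2)/2$. Find $W$ and apply Lemma 14 as before. For some $a$, the competitors passing $(x,a)$ have weight at most $1/2$. Let $\Gamma(e,d)$ consist of the program for $f_{x,a}$. One of the two indices fits the test, and $G$ succeeds with probability at most $1/2+\varepsilon<q$.

*ad (1)–(3).* Let $D_1$ be the value set of the function $fp$ from Lemma 6. It is recursive and 2-bounded. A randomized meta-IIM can recover $e$ from $d=fp(e)$, compute $n$, and output $M_i$ for a uniformly random $i\in[n]$. This shows $D_1\in Uni_pTotal$.

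If $e$ codes $(G,q)$, then $G$ succeeds on $fp(e)$ with probability below $q$. So $D_1\notin Uni_qBc$ for all rational $q>p$, and hence for all real $q>p$. For $p=1/2$ put $D^*=D_1$.

*ad (4).* Let $p<1/2$. Repeat the construction for Theorem 12(b), now with $e$ ranging over tuples of meta-IIMs of all finite lengths $k$. From $k$ compute $m$ and $n$ with $m/n=p$ and $n-2m+2>2^k$. This yields a recursive 2-bounded set $D_2$ that lies in no type $[1,k]UniBc$. As before, recovering $n$ from the description and choosing $M_i$ at random shows $D_2\in Uni_pTotal$. The set $D^*=D_1\cup D_2$ has all four properties. □

## 6 Conclusions

In uniform learning, the extent to which redundancy can be turned into reliability depends on the size of the learning problems.

- With one function per problem, the theorems of Pitt and Smith remain valid.
- With two functions, only success probabilities above $1/2$ can be raised in general. A team with a fixed success ratio below $1/2$ can in general be shrunk by no more than a constant factor.
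- With logarithmically many functions, nothing improves on keeping $n-2m+1$ members and taking a majority of the rest.

The successful teams in Section 5 never look at the description, whereas their competitors may use it freely. So the obstacle is not a lack of access to descriptions. It is the demand that one and the same learner be right on several functions.

Some questions are not settled here. For $2\le c<\log t$, the bounds on $\kappa^I_c(m,n)$ differ by a factor depending on $c$, and the asymptotic value of $\kappa^I_2(m,n)/n$ for a fixed ratio $m/n<1/2$ is unknown. The merging methods have been proved only for *Ex* and *Bc*. Learners with bounded mind changes, and the restricted and extended models of [24], remain to be examined.
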